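# A SHORT PROOF FOR COMPRESSED SENSING WITH CORRUPTED PARTICIPANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider an $n$-dimensional signal with at most $k$ nonzero real entries and at most $d$ corrupted entries, where a corrupted entry destroys every measurement containing it. Wang, Xu and Calderbank proved that $O((d+1)\max(d,k)\log n)$ random 0-1 measurements, with i.i.d. entries of density $\delta/\max(d,2k)$ for a small constant $\delta$, identify all such signals with high probability. We give a short, self-contained proof of their theorem, including its expansion statement, for every fixed $0<\delta\le 0.13$. The proof counts collisions between columns. Deleting a measurement never creates a collision, so the corruptions and the real entries can be treated separately. The only probabilistic tools are Markov's inequality and the union bound.

**Index Terms**—compressed sensing, group testing, expanders, collisions, corruptions.

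## 1. INTRODUCTION

Compressed sensing (CS) recovers a sparse real vector from few linear measurements [2], and group testing (GT) finds a few defective items from pooled tests [3]. A network with both congested and failed links poses the two problems at once, because a path reports its total delay only when none of its links has failed. Wang, Xu and Calderbank [1] introduced this model. Their main theorem [1, Theorem 2] says that a sparse Bernoulli matrix remains an expander after any $d$ columns are removed together with all the rows they meet, and that it therefore identifies the signal.

The proof in [1] re-establishes expansion for every set of corruptions. It counts the surviving rows, selects a subset of them, and applies three further tail estimates within that subset. These are combined by a Taylor expansion and nested union bounds. Identifiability then comes from the $\ell_1$ recovery theorem of Berinde et al. [4]. The closest other argument we know is due to Abdalla [5, Theorem 5]. It treats Bernoulli matrices without corruptions, using two Chernoff estimates and a Taylor expansion.

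We use two observations. First, expansion fails only through collisions, and their number cannot increase when rows are deleted. It is therefore enough to bound collisions once, in the original matrix, with no reference to the corruptions. Second, the exponential moment of this number, in base 2, can be written down exactly. What remains is to check that every column keeps enough ones, which is a single binomial estimate. Table 1 compares the proofs.

Several ingredients are borrowed. The binomial estimate is the usual random construction of error-tolerant disjunct matrices in GT [3]. Collisions are counted in the analysis of expanders in [4], and the step from expansion to a unique neighbor is familiar from expander codes [6]. Theorem 3 of [1] also passes expansion from a matrix to its submatrices, but it needs expansion loss of order $1/d$ and gives a weaker bound.

Section 2 gives the definitions. The main theorem is proved by Proposition 1 and Theorem 1 in Section 3. For completeness we then prove that $\ell_1$-minimization recovers the signal, and in Section 4 we treat measurements wrongly reported as finite or infinite. The main theorem does not depend on these two additions.

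**Table 1.** Ingredients of the proofs

| | [1] | [5] | here |
|---|---|---|---|
| corruptions allowed | yes | no | yes |
| tail estimates | 4 | 2 | 2 |
| union bound over corruptions and supports jointly | yes | not applicable | no |
| uniqueness obtained from | $\ell_1$ theorem | $\ell_1$ theorem | direct count |

## 2. PROBLEM FORMULATION

Let $M$ be an $m\times n$ 0-1 matrix and let $\mathbf x\in(\mathbb R\cup\{\infty\})^n$, where $\infty$ marks a corruption. The $i$th entry of $\mathbf y=M\mathbf x$ is the sum of the $x_j$ with $M_{ij}=1$, and it equals $\infty$ if one of these terms does. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

For a set $T$ of columns of a 0-1 matrix $A$, let $\mathcal N_A(T)$ be the set of rows having a 1 in $T$, and let $E_A(T)$ be the number of ones in these columns. We omit the subscript when $A=M$, and write $\mathcal N^c(T)$ for the remaining rows. The *weight* of a column is its number of ones. The submatrix with rows $G$ and columns $U$ is $M_{GU}$. The following three definitions are from [1].

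**Definition 1.** A signal is *$(d,k)$-type* if at most $d$ of its entries are infinite and at most $k$ are finite and nonzero. $M$ is *$(d,k)$-type identifiable* if $\mathbf x\mapsto M\mathbf x$ is injective on such signals.

**Definition 2.** $A$ is a *$(2k,\delta,\gamma_l,\gamma_u)$-expander* if its column weights lie in $[\gamma_l,\gamma_u]$ and $|\mathcal N_A(T)|\ge(1-\delta)E_A(T)$ whenever $|T|\le 2k$.

**Definition 3.** $M$ is $\mathcal G(d,2k,\delta,\gamma_l,\gamma_u)$ if each $S\subseteq[n]$ with $|S|\le d$ admits a set $G\subseteq\mathcal N^c(S)$ for which $M_{GS^c}$ is a $(2k,\delta,\gamma_l,\gamma_u)$-expander.

If row $i$ of $A$ has $X_i$ ones in $T$, the number of *collisions* in $T$ is

$$c_A(T):=E_A(T)-|\mathcal N_A(T)|=\sum_i\max(X_i-1,0). \tag{1}$$

Every term is nonnegative, so **deleting rows cannot increase $c_A(T)$**.

## 3. RECOVERY IN THE PRESENCE OF CORRUPTIONS

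We begin with a sufficient condition in two parts. The first part does not involve the support of the real entries, and the second does not involve the corruptions.

**Proposition 1.** *Let $0<\delta<1/2$ and $\gamma_l>0$. Suppose that*

- **(W)** *each $S$ with $|S|\le d$ admits $G\subseteq\mathcal N^c(S)$ such that the column weights of $M_{GS^c}$ lie in $[\gamma_l,\gamma_u]$;*
- **(C)** *$c_M(T)\le\delta\gamma_l|T|$ whenever $|T|\le 2k$.*

*Then $M$ is $\mathcal G(d,2k,\delta,\gamma_l,\gamma_u)$ and $(d,k)$-type identifiable.*

*Proof.* Given $S$, let $A=M_{GS^c}$ be as in (W). For $T\subseteq S^c$ with $|T|\le2k$,

$$c_A(T)\le c_M(T)\le\delta\gamma_l|T|\le\delta E_A(T). \tag{2}$$

This is the required expansion.

Now let $S$ be the set of corruptions of a $(d,k)$-type signal. By (W), $j\notin S$ exactly when some measurement containing $j$ is finite, so $\mathbf y$ determines $S$. Two $(d,k)$-type signals with the same $\mathbf y$ therefore differ on $S^c$ by a real vector $\mathbf v$ with $A\mathbf v=0$, whose support $T$ has size at most $2k$. No row of $A$ can have exactly one 1 in $T$, so $c_A(T)\ge E_A(T)/2$. By (2), $E_A(T)=0$, and hence $T$ is empty. $\square$

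We now state the main theorem. Let $B$ be the number of subsets of $[n]$ of size at most $d$.

**Theorem 1.** *Let $n\ge2$, let $d,k\ge0$ be integers, not both zero, and let $0<\delta\le0.13$. Let the entries of $M$ be independent and equal to 1 with probability $p=\delta/\max(d,2k)$. Suppose that*

$$w:=mp\ \ge\ 1600\log(n^2B)+30\,\delta^{-1}\log n. \tag{3}$$

*Put $\gamma_l=0.82w$ and $\gamma_u=1.05w$, so that $\delta\gamma_u/\gamma_l<1/6$. With probability at least $1-4/n$, $M$ satisfies (W) and (C). It is then $\mathcal G(d,2k,\delta,\gamma_l,\gamma_u)$ and $(d,k)$-type identifiable.*

Since $B\le(n+1)^d$, for fixed $\delta$ condition (3) requires only $m=O((d+1)\max(d,k)\log n)$ rows. The range of $\delta$ contains the range $\delta<(\sqrt{73}-7)/12=0.1286\ldots$ of [1]. Thus Theorem 1 contains [1, Theorem 2], with $d$ and $k$ free to depend on $n$.

*Proof. Weights.* We recall the standard binomial tail bound. If $X$ is binomial with mean $\mu$ and $|\lambda|\le1$, then $\mathbb E e^{\lambda(X-\mu)}\le e^{\mu(e^\lambda-1-\lambda)}\le e^{\mu\lambda^2}$. Markov's inequality with $\lambda=\pm a/(2\mu)$ gives

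$$\Pr[|X-\mu|>a]\le2e^{-a^2/(4\mu)},\qquad 0<a\le2\mu. \tag{4}$$

Take $G=\mathcal N^c(S)$. For $|S|\le d$ and $j\notin S$, the weight $|\mathcal N(j)\setminus\mathcal N(S)|$ is binomial with mean $w(1-p)^{|S|}$. This mean lies in $[0.87w,w]$ because $dp\le\delta$. By (4) with $a=w/20$, the weight leaves $[\gamma_l,\gamma_u]$ with probability at most $2e^{-w/1600}\le2/(n^2B)$. There are at most $nB$ pairs $(S,j)$, so (W) fails with probability at most $2/n$.

*Collisions.* Fix $T$ with $1\le t=|T|\le2k$, so that $tp\le\delta$. A set of size $x$ has exactly $2^{\max(x-1,0)}$ subsets of even size. Apply this to the ones that each row has in $T$. By (1) and the independence of the rows,

$$\mathbb E\,2^{c_M(T)}=\Big(\sum_{l\text{ even}}\binom tl p^l\Big)^m\le(\cosh tp)^m\le e^{mt^2p^2/2}\le e^{\delta wt/2}.$$

Markov's inequality gives

$$\Pr[c_M(T)>\delta\gamma_lt]\le e^{-\delta t(\gamma_l\log2-w/2)}. \tag{5}$$

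Since $0.82\log2-1/2>1/15$, condition (3) makes this at most $n^{-2t}$. There are at most $n^t$ sets of size $t$, so (C) fails with probability at most $\sum_{t\ge1}n^{-t}\le2/n$. Proposition 1 completes the proof. $\square$

**Remark.** The proof in [1] ends with the explicit threshold $m\ge8\max(d,2k)L/\delta^3$, where $L=d\log(n/d)+\log n$ and $L=\log n$ if $d=0$. This constant is not part of the theorem, but the same two estimates yield it for $d\le n/8$ and $\delta<(\sqrt{73}-7)/12$.

Append $d$ independent auxiliary columns, and use the first $d-|S|$ of them to pad $S$ to size $d$. Let $G$ be the set of rows missing the padded set. All weights now have the same mean $\mu=w(1-p)^d\ge(1-\delta)w$. Take $\gamma_l=(1-\delta)\mu$ and $\gamma_u=(1+\delta)\mu$, so that $\delta\gamma_u/\gamma_l<1/6$. We have $w\ge8L/\delta^2$ and $nB\le e^{L+d}\le e^{1.5L}$. By (4) with $a=\delta\mu$, (W) fails with probability at most $2e^{1.5L-1.74L}=o(1)$. Also $\gamma_l\ge0.759w$, so (5) is at most $e^{-0.026\delta wt}\le n^{-1.6t}$, and (C) fails with probability $o(1)$.

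We turn to efficient recovery. Algorithm 1 with $h=0$ is the decoder of [1]. The parameter $h$ will be used in Section 4.

---

**Algorithm 1** Recovery with error allowance $h$

**Input:** $\mathbf y$, $M$, $h$

1. Let $D$ be the set of $j$ such that at most $h$ measurements in $\mathcal N(j)$ are finite.
2. Let $R$ be the set of $i\in\mathcal N^c(D)$ with $y_i$ finite.
3. Minimize $\|\mathbf z\|_1$ subject to $M_{RD^c}\mathbf z=\mathbf y_R$.
4. **Return** $\infty$ on $D$ and $\mathbf z$ on $D^c$.

---

Its analysis also needs only weights and collisions. The next proof adapts the sorting argument of [4]; see also [7, Chapter 13]. The constant $1/4$ appears for regular expanders in [8].

**Proposition 2.** *Let $A$ be a 0-1 matrix with column weights at least $\gamma$, and suppose that $c_A(U)\le\beta|U|$ whenever $|U|\le2k$. If $0\le\beta<\gamma/4$, then every $k$-sparse real $\mathbf x$ is the unique minimizer of $\|\mathbf z\|_1$ subject to $A\mathbf z=A\mathbf x$.*

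*Proof.* We may assume that $k\ge1$ and that $A$ has at least $k$ columns. Let $A\mathbf v=0$ with $\mathbf v\ne0$. Order the columns so that $|v_1|\ge|v_2|\ge\cdots$, and put $T=[k]$.

In each row meeting $T$, call the first 1 the *leader* and the other ones *followers*. Let $b_j$ count the followers in column $j$. In each such row, the leader's $|v_j|$ is at most the sum of those of its followers. Column $j\le k$ contains at least $\gamma-b_j$ leaders, so summing over these rows gives

$$\gamma\|\mathbf v_T\|_1\le\sum_ja_j|v_j|, \tag{6}$$

where $a_j=2b_j$ for $j\le k$ and $a_j=b_j$ for $j>k$.

We claim that $a_1+\dots+a_t\le2\beta t$ for every $t$. If $U$ is an initial segment or contains $T$, then every follower in $U$ has its leader in $U$, so $\sum_{j\in U}b_j\le c_A(U)$. Taking $U=[t]$ proves the claim for $t\le2k$. Taking $U$ to be $T$ with any $k$ other indices shows that the $a_j$ at those $k$ indices sum to at most $2\beta k$. For $t>2k$ the average of $a_{k+1},\dots,a_t$ is therefore at most $2\beta$, and the claim follows.

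Since $|v_j|$ is nonincreasing, summation by parts bounds the right side of (6) by $2\beta\|\mathbf v\|_1$. Hence $\|\mathbf v_T\|_1<\|\mathbf v\|_1/2$. For any $k$-sparse $\mathbf x$,

$$\|\mathbf x+\mathbf v\|_1\ge\|\mathbf x\|_1+\|\mathbf v\|_1-2\|\mathbf v_T\|_1>\|\mathbf x\|_1.\qquad\square$$

Under the conclusion of Theorem 1, Algorithm 1 with $h=0$ finds the corruptions, as in Proposition 1. Proposition 2 then applies with $\gamma=\gamma_l$ and $\beta=\delta\gamma_l$, so the algorithm recovers every $(d,k)$-type signal.

## 4. MEASUREMENTS WITH ERRORS

We use the error model of [1, Section 4]. At most $h$ measurements, in unknown positions, are wrong. Each of them is either a finite value reported as $\infty$, or an infinite value reported as an arbitrary real number. Discarding such measurements only deletes more rows, so no new probability estimate is needed.

**Theorem 2.** *Assume the hypotheses of Theorem 1 and also $mp\ge3h$. With probability at least $1-4/n$, Algorithm 1 recovers every $(d,k)$-type signal under every pattern of at most $h$ such errors. For fixed $\delta$, it thus suffices to take*

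$$m=O\big(\max(d,k)\,((d+1)\log n+h)\big).$$

*Proof.* Assume (W) and (C), and let $S$ be the set of corruptions. If $j\in S$, every finite measurement in $\mathcal N(j)$ is an error, so there are at most $h$ of them. If $j\notin S$, there are at least $\gamma_l-h>0.48w>h$ of them. Hence $D=S$.

The measurements in $R$ are correct, and $R$ omits at most $h$ rows of $\mathcal N^c(S)$. So $M_{RS^c}$ has column weights at least $0.48w$. It inherits the collision bound (C) with $\beta=\delta\gamma_l<0.11w$, and Proposition 2 applies. $\square$

The corresponding bound in [1, Theorem 4] has $h\log\max(d,k)+h\log\log n$ in place of $h$, and its decoder searches over all candidate sets of corruptions.

## 5. CONCLUSION

The theorem of Wang, Xu and Calderbank follows from two separate facts about a sparse Bernoulli matrix. Each column keeps most of its ones after any $d$ other columns are corrupted, and small sets of columns have few collisions before any row is lost. The same two facts give recovery by linear programming and tolerance of measurements wrongly reported as finite or infinite.

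## 6. REFERENCES

[1] M. Wang, W. Xu, and R. Calderbank, "Compressed sensing with corrupted participants," in *Proc. IEEE ICASSP*, 2013, pp. 4653–4657.

[2] E. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[3] D. Du and F. K. Hwang, *Combinatorial Group Testing and Its Applications*, 2nd ed., World Scientific, 2000.

[4] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: a unified approach to sparse signal recovery," arXiv:0804.4666, 2008.

[5] P. Abdalla, "Robust sparse recovery with sparse Bernoulli matrices via expanders," arXiv:2112.14148, 2021.

[6] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, pp. 1710–1722, 1996.

[7] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

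[8] M. H. Firooz and S. Roy, "Link delay estimation via expander graphs," arXiv:1106.0941, 2011.
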